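# Deep neural network approximation of Kolmogorov PDEs without the curse of dimensionality under Hölder and Hörmander conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that deep ReLU networks approximate solutions of a class of Kolmogorov PDEs uniformly in space and time, with complexity polynomial in the dimension and in the reciprocal of the precision. The operators have a positive definite Hölder continuous coefficient matrix over smooth vector fields that satisfy Hörmander's condition with brackets of bounded length. We assume that the data are approximable by networks, and that the time horizon, certain moments of the diffusion and all local bounds on the data grow at most polynomially. This removes the expansion error from a theorem of Takahashi and Yamada and weakens its smoothness and ellipticity assumptions. Both structural conditions are sharp. The conclusion fails for every concave modulus of continuity that is not Hölder, and for every bound on the bracket length that tends to infinity with the dimension.

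**Keywords.** Deep neural networks, Kolmogorov PDEs, Malliavin calculus, Hörmander's condition, Curse of dimensionality

## 1 Introduction

Deep neural networks (DNNs) are known to approximate the solutions of many high-dimensional PDEs with a number of parameters polynomial in the dimension $d$ and in the reciprocal of the precision $\varepsilon$. For Kolmogorov PDEs, this was shown for affine coefficients in [6], and for constant diffusion and nonlinear drift in [8][9]. Nonlinear diffusion coefficients are treated in [2][5][17][21], and [15] gives a recent account of the literature. These results measure the error in $L^p$. They assume Lipschitz coefficients whose Lipschitz or monotonicity constant does not depend on $d$, because the proofs pay the exponential of that constant.

Uniform error bounds were obtained for heat equations in [4]. Takahashi and Yamada [23] gave a uniform bound for smooth, uniformly elliptic, nonlinear coefficients with a small parameter $\lambda$. Their network approximates an asymptotic expansion of order $m$, at a fixed time $t$. The resulting bound on its distance from the solution is $\varepsilon+cd^c\lambda^{m+1}t^{(m+1)/2}$, which does not vanish with $\varepsilon$.

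In this paper we approximate the solution itself, and we determine how far smoothness and ellipticity can be relaxed. We consider

$$\partial_tu=\mathcal Lu,\qquad u(0,\cdot)=f,\qquad \mathcal L=\frac12\sum_{i,j=1}^ra_{ij}V_iV_j+\sum_{i=1}^rb_iV_i+V_0. \tag{1.1}$$

The smooth vector fields $V_i$ satisfy Hörmander's condition with brackets of weight at most $\ell$. The matrix $a$ is positive definite, and $a,b,f$ are locally $\alpha$-Hölder continuous. Suppose that a number $K$ controls polynomially the dimension, the horizon $T$, the local bounds on the data, two moments of the diffusion, and the cost of approximating the data by DNNs. Theorem 1 then gives a network $\phi$ with

$$\sup_{(t,x)\in[0,T]\times[-K,K]^d}|u(t,x)-\mathcal R(\phi)(t,x)|\le\varepsilon,\qquad \mathcal C(\phi)\le (K/\varepsilon)^c. \tag{1.2}$$

Here $\mathcal R(\phi)$ is the function computed by $\phi$, and $\mathcal C(\phi)$ is its number of parameters. In particular, the noise may be degenerate, the drift may grow superlinearly, and the Hölder constants and the horizon may be polynomial in $d$. The $L^p$ results above need no nondegeneracy, and some allow semilinear terms, so they are not special cases of (1.2).

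Theorem 2 shows that neither structural condition can be weakened. Any concave modulus of continuity that is not Hölder allows superpolynomial complexity, even without drift and with a diffusion matrix uniformly close to the identity. The same is true if $\ell$ tends to infinity with $d$, however slowly.

The proofs draw on several earlier ideas.

- In fixed dimension, the derivative bounds of Proposition 1 are due to Kusuoka and Stroock [12]. We follow Kusuoka's integration by parts [11] and use Norris' lemma [19] in a pathwise form, as in [7]. Our task is to make every constant polynomial in $d$.
- Schauder estimates for operators like (1.1) are in [1], and the weak error of Euler schemes with elliptic Hölder coefficients is studied in [10][14], all in fixed dimension.
- The network is one realization of a Monte Carlo scheme, as in [6][9]. The realization is selected by a Vapnik–Chervonenkis (VC) argument, as in [27].
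- The first counterexample is related to the multiscale constructions of Nadirashvili [16] and Safonov [22]; see also [13]. Its mechanism is amplification by majority vote, which goes back to von Neumann [18]. The use of VC bounds for approximation lower bounds follows [26].

Section 2 fixes notation, and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. The appendices contain the lemmas on Malliavin calculus and ReLU calculus.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$-norm of a random variable. Let $Q_R=[-R,R]^d$ and $\mathrm{clip}_S(x)=\max\{-S,\min\{x,S\}\}$. We denote the $\beta$-Hölder seminorm by $[g]_\beta$, and put $|g|_\beta=\|g\|_\infty+[g]_\beta$. The class $C_b^\infty$ consists of bounded functions with bounded derivatives of all orders. Vector fields are identified with first order operators.

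Fix $\alpha\in(0,1]$, $\ell\in\mathbb N$ and a sequence $\kappa=(\kappa_n)_{n\ge0}$ in $[1,\infty)$. For a parameter $K\ge2$, the notation $A\preceq B$ means $A\le K^cB$. The exponent $c$ depends only on $\alpha,\ell,\kappa$ and on the integrability exponents and orders of differentiation involved.

### 2.1 Deep neural networks

A network $\phi$ is a sequence of affine maps $\mathcal A_k:\mathbb R^{N_{k-1}}\to\mathbb R^{N_k}$, $1\le k\le L$. With $\varrho(x)=\max\{x,0\}$ acting componentwise, its realization and complexity are

$$\mathcal R(\phi)=\mathcal A_L\circ\varrho\circ\cdots\circ\varrho\circ\mathcal A_1,\qquad \mathcal C(\phi)=\sum_{k=1}^LN_k(N_{k-1}+1).$$

Its architecture is $(N_0,\dots,N_L)$.

### 2.2 Malliavin calculus

Let $W$ be an $r$-dimensional Brownian motion, and put $W^0_s=s$. We denote the Malliavin derivative by $D$, the Skorohod integral by $\delta$ and the Sobolev norms by $\|\cdot\|_{k,p}$. We use the duality $E\langle DF,h\rangle=E[F\delta(h)]$ and the inequalities

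$$\|FG\|_{k,p}\le C_{k,p}\|F\|_{k,2p}\|G\|_{k,2p},\qquad \|\delta(h)\|_{k,p}\le C_{k,p}\|h\|_{k+1,p},\qquad p>1. \tag{2.1}$$

These are Propositions 1.5.6 and 1.5.7 of [20]. They hold for a general isonormal Gaussian process, so $C_{k,p}$ does not depend on $r$.

## 3 Main result

Let $V_0,\dots,V_r$ be smooth vector fields on $\mathbb R^d$, and put $V=(V_1,\dots,V_r)$. Let $\sigma:\mathbb R^d\to\mathbb R^{r\times r}$, $a=\sigma\sigma^\top$, $b:\mathbb R^d\to\mathbb R^r$ and $f:\mathbb R^d\to\mathbb R$. The operator (1.1) is the generator of

$$dX_t=\mu(X_t)dt+\Sigma(X_t)dW_t,\qquad \mu=V_0+Vb+\frac12\sum_{i,j}a_{ij}(\nabla V_j)V_i,\qquad \Sigma=V\sigma. \tag{3.1}$$

For a word $I=(i_1,\dots,i_k)\in\{0,\dots,r\}^k$ with $i_k\ne0$, put $V_I=[V_{i_1},[\dots,[V_{i_{k-1}},V_{i_k}]]]$. Its weight $w(I)$ counts each letter $0$ twice and every other letter once. Let $\mathcal I$ be the set of such words with $w(I)\le\ell$, and put

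$$\Gamma(x)=\sum_{I\in\mathcal I}V_I(x)V_I(x)^\top .$$

### 3.1 Smoothing and stability

**Assumption 1.** *Let $K\ge\max\{2,d,r,T\}$. For every $R\ge K$, conditions 1–3 below hold on $Q_R$, and condition 4 holds.*

1. *The partial derivatives of order $n\ge0$ of $V_0,\dots,V_r$ are bounded by $R^{\kappa_n}$.*
2. *$\Gamma\ge R^{-\kappa_0}\mathrm{Id}$ and $a\ge R^{-\kappa_0}\mathrm{Id}$.*
3. *The functions $\sigma,b,f$ and their $\alpha$-Hölder seminorms are bounded by $R^{\kappa_0}$.*
4. *For each $x\in Q_K$, (3.1) has a weak solution $X^x$ on $[0,T]$, started at $x$, with $E\sup_t\|X_t^x\|\le K^{\kappa_0}$ and $\sup_tE[f(X_t^x)^2]\le K^{\kappa_0}$.*

As in [23], the solution of (1.1) means $u(t,x)=E[f(X^x_t)]$. The network constructed below does not depend on the choice of $X^x$ in condition 4, so neither does $u$.

**Remark 1.** Elliptic equations with Hölder coefficients correspond to $V_i=\partial_i$, $V_0=0$ and $\ell=1$. The Langevin system $dq=p\,dt$, $dp=b(q,p)dt+\sigma(q,p)dW$ corresponds to $V_i=\partial_{p_i}$, $V_0=p\cdot\nabla_q$ and $\ell=3$.

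We say that **(G)** holds if $K\ge\max\{2,d,r,T\}$ and conditions 1–3 hold on all of $\mathbb R^d$ with $R=K$. The general case will be reduced to (G) by truncation.

**Proposition 1** (Derivative bounds with polynomial constants). *Assume (G). There is $\tau\in(0,1]$ with $1/\tau\preceq1$ such that the following holds. Let $A$ be a constant symmetric matrix with $K^{-\kappa_0}\mathrm{Id}\le A\le K^{2\kappa_0}\mathrm{Id}$, and let $P^A_t$ be the semigroup of $\frac12\sum A_{ij}V_iV_j+V_0$. Then for $0<t\le\tau$, $I,J\in\mathcal I$ and $g\in C_b^\infty$,*

$$|V_IP_t^Ag|\preceq t^{-w(I)/2}(P_t^Ag^2)^{1/2},\qquad |V_IV_JP_t^Ag|\preceq t^{-(w(I)+w(J))/2}(P_t^Ag^2)^{1/2}. \tag{3.2}$$

A progressively measurable process $Y$ with $Y_0=x$ is called an *$\eta$-solution from $x$* on $[0,t]$ if

$$\sup_{s\le t}\Big\|Y_s-x-\int_0^s\mu(Y_{s'})ds'-\int_0^s\Sigma(Y_{s'})dW_{s'}\Big\|_2\le\eta .$$

**Proposition 2** (Weak stability). *Assume (G), and put $\beta=\min\{\alpha,1/(2\ell)\}$. Let $t\le T$ and $\eta\in(0,1]$. Any two $\eta$-solutions $Y,Y'$ from the same point, possibly on different probability spaces, satisfy*

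$$|Ef(Y_t)-Ef(Y'_t)|\preceq\eta^\beta .$$

### 3.2 Deep neural network approximation

**Assumption 2.** *For every $R\ge K$, each component of $\mu$, $\Sigma$ and $f$ is within $1/R$ on $Q_R$ of the realization of a network of complexity at most $R^{\kappa_0}$.*

No regularity is required of these networks. No networks are required for derivatives or inverses of the coefficients.

**Theorem 1** (DNNs overcome the curse of dimensionality). *There is $c=c(\alpha,\ell,\kappa)$ such that, under Assumptions 1 and 2, for every $\varepsilon\in(0,1)$ there is a network $\phi$ with*

$$\mathcal C(\phi)\le(K/\varepsilon)^c,\qquad \sup_{(t,x)\in[0,T]\times Q_K}|u(t,x)-\mathcal R(\phi)(t,x)|\le\varepsilon .$$

Thus the complexity is polynomial in $d$ and $1/\varepsilon$ whenever $K$ is polynomial in $d$. The next statement covers the setting of [23].

**Corollary 1.** *Let $C\ge1$ and $T>0$. For $d\in\mathbb N$, let $\mu_d:\mathbb R^d\to\mathbb R^d$, $\sigma_d:\mathbb R^d\to\mathbb R^{d\times d}$ and $f_d:\mathbb R^d\to\mathbb R$ be $C$-Lipschitz and bounded by $Cd^C$ at the origin, with $\sigma_d\sigma_d^\top\ge d^{-C}\mathrm{Id}$. Suppose that for every $\eta\in(0,1)$ they are uniformly within $Cd^C\eta$ of networks of complexity at most $Cd^C\eta^{-C}$. Let $u^d_\lambda(t,x)=E[f_d(X_t)]$, where*

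$$dX=\lambda\mu_d(X)dt+\lambda\sigma_d(X)dW,\qquad X_0=x.$$

*Then there is $c=c(C,T)$ such that, for all $d$, $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$, a network of complexity at most $cd^c\varepsilon^{-c}$ is within $\varepsilon$ of $u_\lambda^d$ on $[0,T]\times Q_C$.*

**Remark 2.** Compared with Theorem 1 of [23], there is no expansion error, and $c$ depends neither on $t$ nor on $\lambda$. We allow $\|\sigma_d(0)\|$ to grow because ellipticity with constant one forces $\|\sigma_d(0)\|\ge\sqrt d$. Also, Lemma 3 of [23] passes from a pointwise mean square bound to a single sample that is good for all $x$. That step needs an additional argument, which Section 4.3 supplies for our scheme.

### 3.3 Sharpness

In the next theorem $T=1$, $K=d$, and $f_d$ is $1$-Lipschitz with $|f_d|\le1$. Let $\mathcal C_d$ be the least complexity of a network that is within $1/2$ of the solution $u_d(1,\cdot)$ on $[-1,1]^d$.

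**Theorem 2** (Necessity of the Hölder and Hörmander conditions). *There is an absolute sequence $\kappa$ for which the following statements hold.*

*(i) Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing with $\omega(0)=0$. Suppose that $\omega(s)$ is not $O(s^\alpha)$ as $s\downarrow0$ for any $\alpha>0$. Then for all large $d$ there are equations with $V_i=\partial_i$, $V_0=0$, $b=0$ and smooth diagonal $\sigma_d$ such that*

$$\|\sigma_d(x)-\mathrm{Id}\|_{\rm op}\le2d^{-1/8},\qquad \|\sigma_d(x)-\sigma_d(y)\|_{\rm op}\le\omega(\|x-y\|),\qquad \limsup_{d\to\infty}\frac{\log\mathcal C_d}{\log d}=\infty .$$

*They satisfy Assumptions 1 and 2 with $\ell=1$, apart from the Hölder bound on $\sigma$. If $\omega(s)\ge(\log(1/s))^{-p}$ near $0$ for some $p>0$, then they can be chosen with $\mathcal C_d\ge\exp(d^{c})$ for some $c=c(p)>0$ and all large $d$.*

*(ii) Let $\ell_d\to\infty$. Then for all large $d$ there are equations satisfying Assumptions 1 and 2 with $\alpha=1$ and $\ell=\ell_d$ such that $\log\mathcal C_d/\log d\to\infty$.*

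If $\omega(s)=O(s^\alpha)$, then Theorem 1 applies to all equations with the structure and bounds in (i). So a concave modulus of continuity guarantees polynomial complexity in this class if and only if it is Hölder.

## 4 Proofs of Propositions 1, 2 and Theorem 1

The plan is as follows.

- Proposition 1: on a time interval of length $K^{-c}$, all Gronwall factors are bounded. There we estimate Malliavin weights, uniformly under parabolic scaling.
- Proposition 2: freezing $a$ gives a Schauder estimate on such an interval. Smoothing restores the estimate on each later interval, so errors add up instead of being multiplied.
- Theorem 1: we truncate the equation, express an Euler scheme by a network, and select one sample that is good for all $(t,x)$.

### 4.1 Proof of Proposition 1

Put $\hat V_k=\sum_i(A^{1/2})_{ik}V_i$ and $\hat V_0=V_0$. Each $V_I$ is a linear combination of brackets $\hat V_J$ of the same weight, with constant coefficients of size $\preceq1$. The fields $\hat V_k$ therefore satisfy conditions 1 and 2 of (G), with larger exponents. So we may assume $A=\mathrm{Id}$. Note that $|\mathcal I|\preceq1$.

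*Step 1: scaling.* For $0\le i\le r$ and $I\in\mathcal I$ we have $[V_i,V_I]=\sum_{J\in\mathcal I}c^i_{IJ}V_J$, where

$$c^i_{IJ}=\mathbf 1_{J=iI}\ \text{ if }iI\in\mathcal I,\qquad c^i_{IJ}=\langle V_{iI},\Gamma^{-1}V_J\rangle\ \text{ otherwise}.$$

These functions and their derivatives are $\preceq1$. They vanish unless $w(J)\le w(iI)$.

Write $t=\rho^2\tau$ with $\rho\in(0,1]$, and put $U_0=\rho^2V_0$ and $U_I=\rho^{w(I)}V_I$. Then

$$[U_i,U_I]=\sum_J\tilde c^i_{IJ}U_J,\qquad \tilde c^i_{IJ}=\rho^{w(iI)-w(J)}c^i_{IJ},$$

and $\tilde c$ obeys the same bounds as $c$. On $[0,\tau]$, solve

$$dZ=\sum_{i=0}^rU_i(Z)\circ dW^i,\quad Z_0=x,\qquad dM=\sum_{i=0}^r\tilde c^i(Z)M\circ dW^i,\quad M_0=\mathrm{Id}.$$

Then $P_t^Ag(x)=E[g(Z_\tau)]$. Moreover,

$$(\nabla_xZ_s)^{-1}U_I(Z_s)=\sum_JM_{IJ}(s)U_J(x), \tag{4.1}$$

because both sides solve the same linear system.

*Step 2: moments.* Call a random field $G(x)$ *admissible* if $\sup_x\|\partial_x^\nu G(x)\|_{k,p}\preceq1$ for all $\nu,k,p$. By (2.1), admissibility is preserved by products, by sums of $\preceq1$ terms, by the $U_I$ and by $\delta$.

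Take $1\le\Lambda\preceq1$, independent of $\rho$ and $A$, that bounds the first derivatives of the Itô coefficients of $Z$ and the coefficient matrices of the Itô equation for $M$, summed over $i$. Put $\tau=\Lambda^{-2}$.

Each derivative $\partial_x^\nu D^k$ of $Z$ or $M$ solves a linear SDE whose homogeneous part is bounded by $\Lambda$. Order these derivatives by total order, with those of $Z$ before those of $M$. The initial values and inhomogeneous terms are then polynomials in earlier derivatives, of bounded degree and with coefficients $\preceq1$. The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities on $[0,\tau]$ contribute a factor depending only on $p$. By induction, $Z_s-x$ and $M(s)$ are admissible, uniformly in $s\le\tau$.

*Step 3: nondegeneracy.* Let $M_I$ denote the rows of $M$, and put

$$\mathcal M=\sum_{i=1}^r\int_0^\tau M_i(s)^\top M_i(s)\,ds .$$

Write $dM_I=M_I^0ds+\sum_{i\ge1}M_I^idW^i$ in Itô form. By the choice of $c$,

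$$M_I^i=M_{iI}\quad(i\ge1,\ iI\in\mathcal I),\qquad M_I^0=M_{0I}+\frac12\sum_{i\ge1}M_{iiI}\quad(0I\in\mathcal I). \tag{4.2}$$

The processes $M_I$ and $M_I^i$ are regular in the sense of Appendix A. For a unit vector $v$, put $\eta=\min\{1,v^\top\mathcal Mv\}$. We claim that almost surely, for all $v$,

$$\sup_s|M_I(s)v|\le\Xi\,\eta^{\vartheta}\qquad(I\in\mathcal I), \tag{4.3}$$

where $\vartheta=\vartheta(\ell)>0$ and $\|\Xi\|_p\preceq1$ for all $p$.

For words of weight one, this follows from Lemma 3(a) and the Cauchy–Schwarz inequality. Suppose it holds up to some weight. Lemma 3(b) and the first identity in (4.2) give it for words of the next weight that begin with a nonzero letter. The second identity then gives it for those that begin with $0$. This proves (4.3) in at most $2\ell$ rounds.

Since $M_I(0)v=v_I$, we obtain $1\le|\mathcal I|\Xi^2\eta^{2\vartheta}$. Hence all moments of $\|\mathcal M^{-1}\|$ are $\preceq1$. The formula for the derivative of an inverse now shows that $\mathcal M^{-1}$ is admissible.

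*Step 4: integration by parts.* Let $F(x)=g(Z_\tau)$. By (4.1), $D^i_sF=\sum_JM_{iJ}(s)U_JF$, where $U_J$ acts on $x$. Define

$$h_I^i(s)=\sum_J(\mathcal M^{-1})_{IJ}M_{iJ}(s).$$

Then $\langle DF,h_I\rangle=U_IF$. For every admissible $G$, duality gives

$$U_IE[FG]=E\big[F\,\big(\delta(Gh_I)+U_IG\big)\big],$$

and the new weight is again admissible. Apply this once and twice, starting from $G=1$. The Cauchy–Schwarz inequality and $\rho^{-1}\le t^{-1/2}$ yield (3.2). □

### 4.2 Proof of Proposition 2

Put $\gamma=\beta/2\le1/4$. Since $\|\nabla g\|\preceq\max_I|V_Ig|$, (3.2) gives, for $s\le\tau$,

$$\|\nabla P_s^Ag\|_\infty\preceq s^{-\ell/2}\|g\|_\infty,\qquad \|\nabla V_iP^A_sg\|_\infty\preceq s^{-(\ell+1)/2}\|g\|_\infty .$$

Interpolating by $[h]_\beta\le2\|h\|_\infty^{1-\beta}\|\nabla h\|_\infty^\beta$ and using $\beta\ell\le1/2$, we obtain

$$|P_s^Ag|_\beta+|V_iP_s^Ag|_\beta\preceq s^{\gamma-1}\|g\|_\infty,\qquad \|V_iV_jP_s^Ag\|_\infty\preceq s^{-1}\|g\|_\infty. \tag{4.4}$$

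The diffusion moves a distance $\preceq s^{1/2}$ in $L^2$ during time $s$. Applying (3.2) to $g-g(x_0)$ therefore gives

$$|V_iV_jP_s^Ag(x_0)|\preceq s^{\gamma-1}\sup_y\frac{|g(y)-g(x_0)|}{\|y-x_0\|^\beta}. \tag{4.5}$$

Mollify $a,b,f$ at scale $\eta$ to obtain $a^\eta,b^\eta,f^\eta\in C_b^\infty$. This preserves their bounds and changes them by $\preceq\eta^\alpha$. Let $v$ solve (1.1) with the mollified data. By the smoothness of stochastic flows, $v$ is smooth, with bounded derivatives on bounded time intervals. Put

$$m(t)=|v(t)|_\beta+\max_{i\ge1}|V_iv(t)|_\beta+\max_{i,j\ge1}\|V_iV_jv(t)\|_\infty .$$

**Lemma 1.** *For $0<t\le T$, we have $m(t)\preceq\min\{t,1\}^{\gamma-1}$.*

*Proof.* Fix $x_0$ and put $A=a^\eta(x_0)$. For $h\le\min\{t,\tau\}$, Duhamel's formula reads

$$v(t)=P_h^Av(t-h)+\int_0^hP_s^Ag(t-s)\,ds,\qquad g=\frac12\sum_{i,j}(a^\eta_{ij}-A_{ij})V_iV_jv+\sum_ib^\eta_iV_iv .$$

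The first sum in $g$ vanishes at $x_0$. Hence

$$\|g(t)\|_\infty\preceq m(t),\qquad |g(t,y)-g(t,x_0)|\preceq m(t)\|y-x_0\|^\beta .$$

We use (4.4), (4.5) and $\|v(t)\|_\infty\le\|f\|_\infty$, and take the supremum over $x_0$. For some $1\le B\preceq1$, this gives

$$m(t)\le Bt^{\gamma-1}+B\int_0^ts^{\gamma-1}m(t-s)\,ds\qquad(t\le\tau),$$

$$m(t)\le Bh^{-1}+B\int_0^hs^{\gamma-1}m(t-s)\,ds\qquad(h\le\min\{t,\tau\}).$$

Choose $h\le\tau/2$ with $1/h\preceq1$ and $4B(2h)^\gamma/\gamma\le1/2$. Recall that $m$ is bounded and that $\int_0^1s^{\gamma-1}(1-s)^{\gamma-1}ds\le4/\gamma$. The first inequality gives $\sup_{t\le2h}t^{1-\gamma}m(t)\le2B$. The second, used for $t\ge2h$, then gives $\sup_{h\le t\le T}m(t)\le2B/h$. □

Let $Y$ be an $\eta$-solution from $x$. Define

$$\mu(z,y)=V_0(z)+V(z)b(y)+\frac12\sum_{i,j}a_{ij}(y)\big((\nabla V_j)V_i\big)(z),\qquad \Sigma(z,y)=V(z)\sigma(y).$$

These functions are Lipschitz in $z$ with a constant $1\le\Lambda'\preceq1$. On the diagonal they equal $\mu$ and $\Sigma$.

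Divide $[0,t]$ into $\preceq1$ intervals $[s_k,s_{k+1}]$. All have length $\Lambda'^{-2}$, except that the first may be shorter. On each interval, solve

$$d\tilde Y_s=\mu(\tilde Y_s,Y_s)ds+\Sigma(\tilde Y_s,Y_s)dW_s,\qquad \tilde Y_{s_k}=Y_{s_k}.$$

The process $Y$ solves the same equation up to a residual of $L^2$-norm at most $2\eta$. By Gronwall's inequality, $\|\tilde Y_s-Y_s\|_2\le C\eta$ with an absolute constant $C$.

By Itô's formula, the drift of $v(t-s,\tilde Y_s)$ is

$$\frac12\sum_{i,j}\big(a_{ij}(Y_s)-a_{ij}^\eta(\tilde Y_s)\big)V_iV_jv+\sum_i\big(b_i(Y_s)-b_i^\eta(\tilde Y_s)\big)V_iv,$$

where the derivatives of $v$ are evaluated at $(t-s,\tilde Y_s)$. Its $L^1$-norm is $\preceq\eta^\alpha m(t-s)$.

The number $t-s_{k+1}$ is either $0$ or at least $\Lambda'^{-2}$. Hence $[v(t-s_{k+1})]_\beta\preceq1$, and replacing $\tilde Y_{s_{k+1}}$ by $Y_{s_{k+1}}$ costs $\preceq\eta^\beta$. We sum over $k$, using $\int_0^Tm\preceq1$ and $\|f-f^\eta\|_\infty\preceq\eta^\alpha$, and obtain

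$$|Ef(Y_t)-v(t,x)|\preceq\eta^\beta .$$

The same bound holds for $Y'$. □

### 4.3 Proof of Theorem 1

Put $S=8K^{\kappa_0}/\varepsilon$ and $R=16SK^{\kappa_0}/\varepsilon$. In this proof, $\preceq$ refers to powers of $R$. It suffices to construct $\phi$ with $\mathcal C(\phi)\preceq1$.

*Step 1: truncation.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Put

$$\chi(x)=\prod_j\psi\Big(\frac{x_j}{2R}\Big),\qquad \zeta(x)=1-\prod_j\psi\Big(\frac{x_j}R\Big),$$

and let $\Pi$ be the projection onto $Q_{4R}$. For $1\le j\le r$ and $1\le k\le d$, define

$$\tilde V_0=\chi^2V_0,\qquad \tilde V_j=\chi V_j,\qquad \tilde V_{r+k}=\zeta\partial_k,\qquad \tilde\sigma=\mathrm{diag}(\sigma\circ\Pi,\mathrm{Id}),$$

$$\tilde b_j=\chi b_j-\frac12\sum_ia_{ij}V_i\chi,\qquad \tilde b_{r+k}=-\frac12\partial_k\zeta,\qquad \tilde f=\mathrm{clip}_S\circ f\circ\Pi .$$

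The corresponding operator (1.1) is $\chi^2\mathcal L+\frac12\zeta^2\Delta$. Its Itô coefficients are

$$\tilde\mu=\chi^2\mu,\qquad \tilde\Sigma=(\chi\Sigma,\ \zeta\,\mathrm{Id}).$$

In the interior of $Q_{2R}$ we have $\chi=1$, so $\tilde\Gamma\ge\Gamma$. Elsewhere $\zeta=1$, so $\tilde\Gamma\ge\mathrm{Id}$. Thus the truncated data satisfy (G) with $4R$ in place of $K$, and with exponents depending only on $\alpha,\ell,\kappa$. Choose $\eta$ with $1/\eta\preceq1$ such that Proposition 2 gives the bound $\varepsilon/4$ for these data.

Let $x\in Q_K$, and enlarge the probability space by $d$ independent Brownian motions. Let $Y'$ follow $X^x$ until it reaches $\partial Q_R$, and then follow an Euler scheme for the truncated equation. The truncated coefficients are bounded, so $Y'$ is an $\eta$-solution of that equation if the mesh is fine enough. By condition 4 and Markov's inequality,

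$$|u(t,x)-E\tilde f(Y'_t)|\le\frac{K^{\kappa_0}}S+2S\,\frac{K^{\kappa_0}}R=\frac\varepsilon4. \tag{4.6}$$

*Step 2: a random network.* Choose an integer $T\le N\preceq1$ with

$$\|\tilde\mu\|_\infty T/N+\|\tilde\Sigma\|_\infty\sqrt{T/N}\le\eta/2 .$$

There is a network realization $\Psi$ of complexity $\preceq1$ such that, for all $y\in\mathbb R^d$, all $t\in[0,T]$ and a standard Gaussian vector $\xi\in\mathbb R^{r+d}$,

$$\Big\|\Psi(y,t,\xi)-\tilde\mu(y)\,t/N-\tilde\Sigma(y)\sqrt{t/N}\,\xi\Big\|_2\le\frac\eta{2N}. \tag{4.7}$$

Indeed, $\tilde\mu=\tilde\mu\circ\Pi$ and $\tilde\Sigma=\tilde\Sigma\circ\Pi$, and $\Pi$ is a network realization. Clipping a coordinate of $\xi$ at level $L$ changes it by at most $2/L$ in $L^2$. All arguments then lie in a cube of side $\preceq1$. There Assumption 2 and Lemma 4 approximate $\mu$, $\Sigma$, $\chi$, $\zeta$, the square root and the required products.

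For $t>0$, let $\xi_0,\dots,\xi_{N-1}$ be the normalized Brownian increments on the grid $kt/N$. Define

$$Y_0=x,\qquad Y_{k+1}=Y_k+\Psi(Y_k,t,\xi_k).$$

By (4.7) and the choice of $N$, the piecewise constant interpolation of this sequence is an $\eta$-solution on $[0,t]$.

Take a network realization $\hat f$ within $\varepsilon/4$ of $f$ on $Q_{4R}$, and put

$$\Phi(t,x,\boldsymbol\xi)=\mathrm{clip}_S\big(\hat f(\Pi Y_N)\big),\qquad \boldsymbol\xi=(\xi_0,\dots,\xi_{N-1}).$$

By Lemma 4, $\Phi$ is realized by a network in $(t,x,\boldsymbol\xi)$ of complexity $W_0\preceq1$. Proposition 2 and (4.6) give

$$|E\Phi(t,x,\boldsymbol\xi)-u(t,x)|\le3\varepsilon/4\qquad(0<t\le T,\ x\in Q_K).$$

This extends to $t=0$ by continuity. Here $u(t,x)\to f(x)$ as $t\downarrow0$, by continuity of paths and the $L^2$-bound in condition 4.

*Step 3: one sample for all $(t,x)$.* For fixed $(t,x)$, these variables can be absorbed into the biases of the first layer. So all the functions $\Phi(t,x,\cdot)$ are realized by a single architecture of complexity at most $W_0$. For independent copies $\boldsymbol\xi^1,\dots,\boldsymbol\xi^n$, Lemma 5 gives

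$$E\sup_{t,x}\Big|\frac1n\sum_{j=1}^n\Phi(t,x,\boldsymbol\xi^j)-E\Phi(t,x,\boldsymbol\xi)\Big|\le\frac{CSW_0}{\sqrt n}.$$

Choose $n\preceq1$ so that the right side is at most $\varepsilon/4$. Fix a sample for which the supremum is at most $\varepsilon/4$. The corresponding average is a network in $(t,x)$ of complexity $\preceq1$, and it is within $\varepsilon$ of $u$. □

*Proof of Corollary 1.* The standard moment bounds for Lipschitz SDEs give $|u_\lambda^d(t,x)-f_d(x)|\le\lambda c_1d^{c_1}$ on $[0,T]\times Q_C$, with $c_1=c_1(C,T)$. If this is at most $\varepsilon/2$, a network for $f_d$ suffices.

Otherwise $1/\lambda\le2c_1d^{c_1}/\varepsilon$. Take $V_i=\partial_i$, $V_0=0$, $b=\lambda\mu_d$, $\sigma=\lambda\sigma_d$ and $K=\max\{2,d,C,T,1/\lambda\}$. Assumptions 1 and 2 hold with $\alpha=\ell=1$ and with $\kappa$ depending only on $C,T$. Now apply Theorem 1. □

## 5 Proof of Theorem 2

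Both examples hide a complicated function in a very small perturbation of the coefficients. The dynamics then amplify it to order one.

### 5.1 The hidden function

Let $d$ be large, and put

$$q=\lfloor d^{1/8}\rfloor,\qquad m=q^6,\qquad M=\lfloor q^{n/2}\rfloor,$$

where $n$ is an integer with $1\le n\le\sqrt q$. Below, $C$ denotes absolute constants. The terms $o(1)$ tend to zero as $d\to\infty$, uniformly in all other parameters.

By Hoeffding's inequality and $M^2e^{-m/32}<1$, there are $e^1,\dots,e^M\in\{\pm1\}^m$ with $|\langle e^j,e^k\rangle|\le m/4$ for $j\ne k$. Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[3/4,\infty)$. For signs $\epsilon_1,\dots,\epsilon_M$, define

$$g(y)=\sum_{j=1}^M\epsilon_j\,\vartheta\big(\langle e^j,y\rangle/m\big),\qquad y\in\mathbb R^m .$$

A Brownian motion $Y$ started at $e^j$ satisfies

$$P\big(g(Y_s)=\epsilon_j\text{ for all }s\le1\big)\ge1-2Me^{-m/32}=1-o(1). \tag{5.1}$$

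Let $0<\theta\le q^{-n}$. Then $|\theta g|\le1/M$, the function $\theta g$ is $1$-Lipschitz, and its partial derivatives of each order have absolute bounds.

For every $R\ge d$, the function $\theta g$ is within $R^{-2}$ of a network of complexity $R^C$. If $M\ge R^2$, take the zero network. Otherwise, approximate the $M<R^2$ summands by Lemma 4.

For every choice of signs we will construct an equation such that

$$u(1,p^j)=\epsilon_j+o(1),\qquad 1\le j\le M. \tag{5.2}$$

Here $p^j\in[-1,1]^d$ has $y$-component $e^j$, and its other components are zero.

Suppose that each of these solutions is within $1/2$ of a network of complexity at most $W_0$. These networks realize all $2^M$ sign patterns on the points $p^j$. There are at most $2^{W_0}$ possible architectures, so Lemma 5 gives $2^M\le2^{W_0}(M+1)^{CW_0^2}$. Hence, for some choice of signs and an absolute $c>0$,

$$\mathcal C_d\ge M^{1/3}\ge d^{\,cn}. \tag{5.3}$$

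### 5.2 Proof of (i)

On the torus $(\mathbb R/2\pi\mathbb Z)^m$, let

$$G(y)=\sin\Big(m^{-1/2}\sum_i\cos y_i\Big).$$

The next lemma shows that a bias $s$ in the diffusion coefficients moves the mean of $G$ by order $s\sqrt m$.

**Lemma 2.** *Let $m$ be large. There is a continuous odd function $F$ on $[-m^{-1/2},m^{-1/2}]$ with $F(s)\ge s\sqrt m/5$ for $s\ge0$, and with the following property. For each $s$ there is a periodic $\varphi_s\in C^4$ such that*

$$\sum_i(1-s\cos y_i)\,\partial_i^2\varphi_s=G-F(s).$$

*Moreover $|\varphi_s|\le Cm$, and the partial derivatives of $\varphi_s$ of orders $1$ to $4$ are bounded by $C$.*

*Proof.* On the circle, the operator $(1-s\cos y)\partial^2$ has the invariant probability measure

$$\pi_s(dy)=\frac{\sqrt{1-s^2}}{2\pi(1-s\cos y)}\,dy .$$

Let $v$ solve $\partial_tv=(1-s\cos y)\partial^2v$ with initial value $h(y)=\exp(\mathrm i\,m^{-1/2}\cos y)$. Then $|v|\le1$. Integration by parts, Leibniz' rule and Wirtinger's inequality give

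$$\frac12\frac d{dt}\|\partial^5v\|_{L^2}^2\le-(1-16|s|)\|\partial^6v\|_{L^2}^2\le-\frac12\|\partial^5v\|_{L^2}^2 .$$

Hence $v-\pi_s(h)$ and its first four derivatives are bounded by $Ce^{-t/2}$. Put

$$F(s)=\mathrm{Im}\big(\pi_s(h)^m\big),\qquad \varphi_s(y)=-\int_0^\infty\Big(\mathrm{Im}\prod_iv(t,y_i)-F(s)\Big)dt .$$

The equation and the bounds for $\varphi_s$ follow.

The shift $y\mapsto y+\pi$ shows that $F$ is odd. It also gives

$$\mathrm{Im}\,\pi_s(h)=\frac{\sqrt{1-s^2}}{2\pi}\int_0^{2\pi}\frac{s\cos y\,\sin(m^{-1/2}\cos y)}{1-s^2\cos^2y}\,dy=\frac s{2\sqrt m}\big(1+O(m^{-1})\big).$$

The real part of $\pi_s(h)$ lies in $[1-1/(2m),1]$. Thus $\pi_s(h)^m$ has modulus at least $1/2$ and argument $\frac12s\sqrt m\,(1+O(m^{-1}))$. Since $\sin x\ge0.9x$ on $[0,0.6]$, the lower bound on $F$ follows. □

Put $\theta_1=1/5$. By the intermediate value theorem, we can choose successively $\theta_{k+1}>0$ with

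$$F(\theta_{k+1}/q)=\theta_k,\qquad \theta_{k+1}\le5\theta_k/q^2\le\theta_k/q .$$

In particular, $\theta_{n+1}\le q^{-n}$.

*Step 1: the equation.* We use coordinates $z,x^1,\dots,x^n,y\in\mathbb R^m$, and fill up to dimension $d$ with further coordinates. Put $N_k=m^{(n+2)k}$ and

$$G_k=G(N_kx^k)\quad(1\le k\le n),\qquad G_{n+1}=\theta_{n+1}g(y).$$

Let $a=\sigma^2$ be diagonal, with $\sigma>0$ and with entries

$$1+q^{-1}G_1\ \text{ for }z_i,\qquad 1-q^{-1}\cos(N_kx^k_i)\,G_{k+1}\ \text{ for }x^k_i,\qquad 1\ \text{ otherwise}.$$

Let $f=\mathrm{clip}_1(\|z\|-\sqrt m)$. Since $\log N_n\le d$, Lemma 4 and Section 5.1 give Assumption 2 with an absolute $\kappa_0$. The required parts of Assumption 1 are immediate.

For all points $\xi,\xi'\in\mathbb R^d$,

$$\|\sigma(\xi)-\mathrm{Id}\|_{\rm op}\le\frac1q,\qquad \|\sigma(\xi)-\sigma(\xi')\|_{\rm op}\le\frac2q\min\{1,N_n\|\xi-\xi'\|\}.$$

By concavity, $\omega(s)\ge\omega(1/N_n)\min\{1,N_ns\}$. Also $N_n\le q^{18n^2}$. So $\sigma$ has modulus $\omega$ provided that

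$$\omega(q^{-18n^2})\ge2/q. \tag{5.4}$$

*Step 2: amplification.* Start the process at $p^j$, and write $\epsilon=\epsilon_j$. By (5.1) and pathwise uniqueness, replacing $g$ by the constant $\epsilon$ changes $u(1,p^j)$ by $o(1)$. We make this replacement, so that $G_{n+1}=\epsilon\theta_{n+1}$.

Let $\mathcal A=2\mathcal L$, and let $\varphi_k$ be the function of Lemma 2 for $s=\epsilon\theta_{k+1}/q$. Define

$$H_k=q^{-1}\sum_i\cos(N_kx_i^k)\,(\partial_i^2\varphi_k)(N_kx^k).$$

For large $q$ we have $|\varphi_k|\le m^2$, $|H_k|\le m$ and $|\mathcal AH_k|\le m^2N_k^2$. Lemma 2 gives

$$\mathcal A\big[N_k^{-2}\varphi_k(N_kx^k)\big]=(G_k-\epsilon\theta_k)-H_k\,(G_{k+1}-\epsilon\theta_{k+1}). \tag{5.5}$$

Define correctors and their errors by

$$\Theta_{n+1}=0,\qquad \Theta_k=N_k^{-2}\varphi_k(N_kx^k)+H_k\Theta_{k+1},\qquad \mathcal E_k=\mathcal A\Theta_k-(G_k-\epsilon\theta_k).$$

The functions $H_k$ and $\Theta_{k+1}$ depend on disjoint sets of coordinates, and $a$ is diagonal. So the product rule has no cross term, and (5.5) yields

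$$\mathcal E_{n+1}=0,\qquad \mathcal E_k=H_k\mathcal E_{k+1}+\Theta_{k+1}\mathcal AH_k .$$

Backward induction gives $\|\Theta_k\|_\infty\le2m^2N_k^{-2}$, and then

$$\|\mathcal E_k\|_\infty\le m\|\mathcal E_{k+1}\|_\infty+2m^4N_1^{-2}.$$

Therefore $\|\Theta_1\|_\infty\le2/m$ and $\|\mathcal E_1\|_\infty\le2m^{n+4}N_1^{-2}\le2/m$.

Put $\Delta_s=G_1(X_s)-\epsilon/5$. Itô's formula for $\Theta_1$ gives $|E[\int_s^1\Delta_{s'}ds'\mid\mathcal F_s]|\le10/m$. Consequently

$$E\Big(\int_0^1\Delta_sds\Big)^2=2E\int_0^1\Delta_s\,E\Big[\int_s^1\Delta_{s'}ds'\,\Big|\,\mathcal F_s\Big]ds\le\frac{40}m .$$

The $z$-component $Z$ of the process satisfies

$$\|Z_1\|^2=m+\frac mq\int_0^1G_1(X_s)\,ds+\text{a centered term of variance at most }8m .$$

Since $m/q=q^5$ and $\sqrt m=q^3$, we obtain $q^{-2}(\|Z_1\|-\sqrt m)-\epsilon/10\to0$ in probability. This proves (5.2).

*Step 3: the choice of $n$.* For each $d$, take the largest $n\le\sqrt q$ that satisfies (5.4). If there is none, take $\sigma_d=\mathrm{Id}$ and $f_d=0$.

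Every fixed $n$ satisfies (5.4) for infinitely many $q$. Otherwise monotonicity would give $\omega(s)=O(s^{1/(18n^2)})$. So the chosen $n$ is unbounded, and (5.3) proves the first claim.

If $\omega(s)\ge(\log(1/s))^{-p}$ near $0$, then $n=\lfloor q^{\min\{1/2,\,1/(3p)\}}\rfloor$ satisfies (5.4) for all large $q$. Now (5.3) proves the second claim. □

### 5.3 Proof of (ii)

Take $n=\min\{\lfloor(\ell_d-3)/2\rfloor,\lfloor\sqrt q\rfloor\}$, which tends to infinity. We use coordinates $x_0,\dots,x_n,z\in\mathbb R$ and $y\in\mathbb R^m$, and fill up to dimension $d$.

Let $V_1,\dots,V_r$ be the coordinate fields of $x_0$, of $y$ and of the filling coordinates. Put $\sigma=\mathrm{Id}$, $b=0$, $f=\mathrm{clip}_1(z)$ and

$$V_0=\sum_{k<n}x_k\partial_{x_{k+1}}+\big(q\psi(z)+x_n+q^{-n}g(y)\big)\partial_z .$$

Here $\psi$ is a fixed smooth, odd, nondecreasing function, with $\psi(z)=z$ on $[-1,1]$ and $\psi$ constant on $[2,\infty)$.

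Repeated brackets of $V_0$ with $\partial_{x_0}$ give $\partial_{x_1},\dots,\partial_{x_n},\partial_z$ up to sign, with weights at most $2n+3$. Hence $\Gamma\ge\mathrm{Id}$. The other parts of Assumptions 1 and 2 follow from Section 5.1 and Lemma 4. For condition 4, note that the $x_k$-components are iterated time integrals of a Brownian motion, and that $\psi$ and $q^{-n}g$ are bounded.

Start the process at $p^j$, and denote its components by $X^k,Y,Z$. Fubini's theorem gives

$$\int_0^1e^{-qs}|X_s^{k+1}|\,ds\le q^{-1}\int_0^1e^{-qs}|X^k_s|\,ds .$$

Hence $E\int_0^1e^{-qs}|X^n_s|ds\le q^{-n-3/2}$. So with probability $1-o(1)$, the event in (5.1) occurs and

$$\int_0^1e^{-qs}|X_s^n|\,ds\le\tfrac14q^{-n-1},\qquad \sup_{s\le1}|X^n_s|\le q/2 .$$

On this event, until $|Z|$ reaches $1$,

$$\epsilon_jZ_t=e^{qt}q^{-n-1}\big(1-e^{-qt}+\rho_t\big),\qquad |\rho_t|\le1/4 .$$

The right side has modulus less than $1$ for $t\le1/q$. For $t\ge1/q$ it is at least $e^{qt}q^{-n-1}/4$, which exceeds $1$ at $t=1$.

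So $\epsilon_jZ$ reaches $1$ before time $1$. It then stays at least $1$, because its derivative there is at least $q/2$. This proves (5.2), and (5.3) completes the proof. □

## 6 Conclusion

Under polynomial bounds and network approximability of the data, Hölder continuity and Hörmander's condition with bounded bracket length give uniform space-time approximation without the curse of dimensionality. By Theorem 2, neither condition can be relaxed to a weaker modulus or to unbounded bracket length. We have not optimized the exponent in Theorem 1, and the theorem makes no claim about training by gradient descent.

## A Malliavin calculus

Let $\tau\le1$ and $n,r,1/\tau\preceq1$. Call a random variable $\Xi\ge1$ *moderate* if $\|\Xi\|_p\preceq1$ for all $p$. Call a continuous adapted $\mathbb R^n$-valued process $Y$ on $[0,\tau]$ *regular* if, for all $p$,

$$\|Y_0\|_p\preceq1,\qquad \|Y_s-Y_{s'}\|_p\preceq|s-s'|^{1/2}.$$

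The following version of Norris' lemma holds for all directions at once. This avoids a covering of the unit sphere, whose size would be exponential in $n$.

**Lemma 3.** *In each statement below there is a moderate $\Xi$ such that the inequality holds almost surely, simultaneously for all unit vectors $v$.*

*(a) If $Y$ is regular, then $\|v\cdot Y\|_\infty\le\Xi\,\big(\sup_s|\int_0^sv\cdot Y|\big)^{1/4}$.*

*(b) If $Y^0,\dots,Y^r$ are regular and $dY=Y^0ds+\sum_{i\ge1}Y^idW^i$, then $\max_i\|v\cdot Y^i\|_\infty\le\Xi\,\|v\cdot Y\|_\infty^{1/1024}$.*

*Proof.* By Brownian scaling, we may take $\tau=1$. The symbol $\Xi$ denotes moderate variables that do not depend on $v$. By Kolmogorov's criterion, the supremum and the $1/3$-Hölder seminorm of a regular process are at most $\Xi$. In particular, both claims are trivial when the quantity raised to a power exceeds $1$.

(a) Let $\sup_s|\int_0^sv\cdot Y|\le\eta\le1$, with $\eta>0$. Averaging over an interval of length $h\le1$ gives $\|v\cdot Y\|_\infty\le2\eta/h+\Xi h^{1/3}$. Take $h=\eta^{3/4}$.

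(b) For dyadic $N$, put $\underline s=\lfloor Ns\rfloor/N$ and $\Delta_jY=Y_{(j+1)/N}-Y_{j/N}$. Define

$$A_N=\sum_j\Delta_jY(\Delta_jY)^\top-\sum_{i\ge1}\int_0^1Y^i(Y^i)^\top ds,\qquad B_N=\sup_{t\le1}\Big\|\sum_{i\ge1}\int_0^t(Y^i_s-Y^i_{\underline s})\,dW^i_s\Big\| .$$

By Itô's formula, $A_N$ is the sum of $\int_0^1(Y_s-Y_{\underline s})dY_s^\top$ and its transpose. The BDG inequality gives $\|A_N\|_p+\|B_N\|_p\preceq N^{-1/2}$. Summing over dyadic $N$, we find a moderate $\Xi$ with $\|A_N\|+B_N\le\Xi N^{-1/4}$ for all such $N$.

Let $\|v\cdot Y\|_\infty\le\eta\le1$, with $\eta>0$. Taking $N\in[\eta^{-1},2\eta^{-1})$, we obtain

$$\sum_{i\ge1}\int_0^1(v\cdot Y^i)^2ds\le4N\eta^2+\Xi N^{-1/4}\le\Xi\eta^{1/4}.$$

By (a), $\|v\cdot Y^i\|_\infty\le\Xi\eta^{1/32}$ for $i\ge1$.

Next take $N\in[\eta^{-1/64},2\eta^{-1/64})$, and replace the stochastic integrals by Riemann sums. This gives

$$\sup_t\Big|\int_0^tv\cdot Y^0ds\Big|\le2\eta+B_N+2N\sum_{i\ge1}\|v\cdot Y^i\|_\infty\|W^i\|_\infty\le\Xi\eta^{1/256}.$$

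A second application of (a) finishes the proof. □

## B ReLU calculus

In this appendix, $C$ denotes absolute constants.

**Lemma 4.** *Let $L\ge2$.*

1. *A function computed by an acyclic combination of at most $L$ networks and affine maps, each of complexity at most $L$, is realized by a network of complexity at most $L^C$. Clipping is realized exactly by a network of bounded complexity.*
2. *The following functions are within $1/L$ of networks of complexity at most $L^C$:*
   - *a function on an interval of length at most $2L$ with $1/2$-Hölder seminorm at most $L$;*
   - *the product of two numbers in $[-L,L]$;*
   - *the product of at most $L$ numbers in $[0,1]$.*
3. *For $N\ge1$, the function $\cos(Nx)$ on $[-L,L]$ is within $1/L$ of a network of complexity at most $(L+\log N)^C$.*

*Proof.* For 1, evaluate the networks one after another, and carry all earlier outputs forward by $x=\varrho(x)-\varrho(-x)$. Also $\mathrm{clip}_S(x)=\varrho(x+S)-\varrho(x-S)-S$.

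For 2, use piecewise linear interpolation and $4xy=(x+y)^2-(x-y)^2$. For long products, multiply successively and clip to $[0,1]$ after each step, so that the errors only add.

For 3, we use iterated tent maps as in [24]. The map $\mathsf T(s)=\min\{2s,2-2s\}$ on $[0,1]$ satisfies $\cos(\pi\mathsf T^{j}(s))=\cos(2^j\pi s)$. Take $j=\lceil\log_2(NL)\rceil$ and $s=N|x|/(2^j\pi)$, and apply 2 to $\cos(\pi\,\cdot)$. □

**Lemma 5.** *Let $\mathcal F$ be a class of real functions realized by one architecture of complexity $W_0$.*

1. *The subgraphs of $\mathcal F$ have VC dimension at most $CW_0^2$. In particular, $\mathcal F$ realizes at most $(M+1)^{CW_0^2}$ sign patterns on $M$ points.*
2. *Suppose that $\mathcal F$ is bounded by $S$ and is continuously parametrized by a compact subset of a Euclidean space. Then, for independent identically distributed $\xi^1,\dots,\xi^n$,*

$$E\sup_{F\in\mathcal F}\Big|\frac1n\sum_jF(\xi^j)-EF(\xi^1)\Big|\le\frac{CSW_0}{\sqrt n}.$$

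*Proof.* Goldberg and Jerrum [3] prove that a class with $k$ real parameters has VC dimension $O(kt)$ if membership is decided by $t$ arithmetic operations and comparisons. Here $k=W_0$ and $t=O(W_0)$. Sauer's lemma gives the count of sign patterns.

For a measurable class bounded by $S$ whose subgraphs have VC dimension $D\ge1$, the expectation in 2 is at most $CS\sqrt{D/n}$. This follows from Theorems 2.6.7 and 2.14.1 of [25]. □
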